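\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\title{A Short Convergence Proof for Stochastic Gradients\\ with Gaussian Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Starnes and Webster proved convergence theorems for stochastic gradient descent and Adam run on a Gaussian smoothing of the objective (GSmoothSGD and GSmoothAdam). The harder of the two states that the gradients along GSmoothAdam tend to zero almost surely and in mean square. We give a self-contained proof of about one page. A change of variables removes the momentum, one descent inequality telescopes, and a cubing argument gives convergence along the whole sequence. The proof needs a weaker hypothesis on the smoothing parameters, one that every schedule decreasing to zero satisfies. We also obtain a sharper form of the GSmoothSGD theorem in a few lines.
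\end{abstract}

\section{Introduction}
\label{sec:intro}

Training a model on $K$ samples amounts to minimizing a loss $f:\R^d\to\R$ that is accessed through differentiable sample losses $f_1,\dots,f_K$. Stochastic gradient descent (SGD) steps along the negative gradient of one randomly chosen $f_k$. Adam~\cite{KB} averages these gradients over time and rescales each coordinate by a running estimate of its size.

To damp small oscillations of the loss, Starnes and Webster~\cite{SW} run both methods on smoothed losses. For $\sigma\ge0$, the Gaussian smoothing of a function $g$ is
\[
  g_\sigma(x)=\frac1{\pi^{d/2}}\int_{\R^d}g(x+\sigma u)e^{-\|u\|^2}\,du
  =E\,g(x+\sigma U),\qquad U\sim\mathcal N(0,\tfrac12I).
\]
Write $f_{k,\sigma}$ for the smoothing of $f_k$. The resulting methods are Algorithms~\ref{alg:sgd} and~\ref{alg:adam}. In both, the indices $k_t$ are independent and uniform on $[K]=\{1,\dots,K\}$, the inputs are deterministic, and operations on vectors act on each coordinate.

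\begin{algorithm}[ht]
\caption{GSmoothSGD}\label{alg:sgd}
\begin{algorithmic}[1]
\Require $x_0\in\R^d$, $\eta>0$, $\sigma_t\ge0$
\For{$t=1,\dots,T$}
  \State $x_t=x_{t-1}-\eta\nabla f_{k_t,\sigma_t}(x_{t-1})$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{GSmoothAdam}\label{alg:adam}
\begin{algorithmic}[1]
\Require $x_0\in\R^d$, $m_0=v_0=0$, $\epsilon>0$, $\eta_t>0$, $0\le\beta_t\le\beta<1$, $\theta_t\in(0,1)$, $\sigma_t\ge0$
\For{$t=1,2,\dots$}
  \State $g_t=\nabla f_{k_t,\sigma_t}(x_{t-1})$
  \State $m_t=\beta_tm_{t-1}+(1-\beta_t)g_t$
  \State $v_t=\theta_tv_{t-1}+(1-\theta_t)g_t^2$
  \State $x_t=x_{t-1}-\eta_t\,m_t/\sqrt{v_t+\epsilon}$
\EndFor
\end{algorithmic}
\end{algorithm}

The central convergence results of~\cite{SW} are its Theorem~3.1, a finite-time bound for GSmoothSGD, and its Theorem~4.1, the almost sure convergence of GSmoothAdam. Our main subject is the second, and we prove both. Specifically, we:
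\begin{itemize}\itemsep2pt
\item prove a sharper form of the GSmoothSGD bound, with no cost for changing $\sigma_t$ (Section~\ref{sec:sgd}); and
\item prove the GSmoothAdam theorem in three short steps, under a weaker condition on $\sigma_t$ and without quoting any result on smoothing, Adam, or stochastic approximation (Section~\ref{sec:adam}).
\end{itemize}

\begin{rem}
The pseudocode in~\cite{SW} prints $m_{t+1}$ for the updated momentum. Algorithm~\ref{alg:adam} uses the recursion from the introduction and the proofs of that paper. The pseudocode also lists $\epsilon\ge0$, whereas the proofs divide by $\epsilon$. The theorem has to be read with $\epsilon>0$, because it is false for $\epsilon=0$ (Proposition~\ref{prop:eps}).
\end{rem}

\subsection{Related Works}

The basic estimates for Gaussian smoothing go back to Nesterov and Spokoiny~\cite{NS}. Methods that change the smoothing parameter at each step are analyzed in~\cite{IWIT,SDW}. Our treatment of GSmoothSGD is the standard argument for SGD with biased gradients; see, e.g.,~\cite{AS}.

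The closest works are~\cite{SW} and its anisotropic extension~\cite{SZRW}, which contain the only proofs of the GSmoothAdam theorem that we know. Both adapt the analysis of unsmoothed Adam by He, Liang, Liu and Xu~\cite[Theorem~11]{HLLX}. The proof in~\cite{SW} derives a recursion for the expected inner product of the gradient with the Adam direction, unrolls it, and estimates the resulting double sums. It then passes through two intermediate convergence theorems. Along the way it imports Lemmas~16, 17, 18 and~21 of~\cite{HLLX} and parts of the proofs of Theorems~4 and~9 there. Our proof has no such recursion, double sums, or intermediate theorems.

Other analyses of Adam concern different statements. The simple proof of D\'efossez, Bottou, Bach and Usunier~\cite{DBBU} bounds the expected squared gradient at a randomly chosen iterate, with constant momentum. Jin, Li, Yu and Wang~\cite{JLYW} obtain almost sure convergence without bounded gradients, for particular parameter schedules. In both works the objective stays fixed.

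The devices that we combine have earlier sources. Shifting the iterate by a multiple of the momentum is familiar for the heavy ball method~\cite{GFJ,YLL} and for Adam-type methods~\cite{CLSH}. For SGD with time-varying momentum, Wang, Malladi, Wang, Lyu and Li~\cite{WMWLL} use an auxiliary trajectory and exactly the effective step sizes $(1-\beta_t)w_t$ that appear below, in order to prove a finite-horizon weak approximation theorem. Comparing Adam's scaling with that of the previous step is also standard, and is done in~\cite{HLLX,SW}. Our last step replaces the usual argument by level crossings~\cite{BT}. It is a discrete form of Tao's variant of Barb\u{a}lat's lemma~\cite{Tao}, and the idea of passing to a higher power comes from that continuous-time setting; see~\cite[Lemma~6]{FW}. Our contribution is to fit these together so that momentum, adaptive scaling and smoothing are all handled by one inequality.

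\section{Background and preliminaries}
\label{sec:background}

We work under the assumptions of~\cite{SW}. The loss $f$ is bounded below by $f^*$ and is $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz. In particular,
\begin{equation}\label{eq:taylor}
  |f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac L2\|y-x\|^2 .
\end{equation}
The sample gradients are unbiased and have bounded second moment: for all $x\in\R^d$,
\begin{equation}\label{eq:oracle}
  \frac1K\sum_{k=1}^K\nabla f_k(x)=\nabla f(x),
  \qquad
  \frac1K\sum_{k=1}^K\|\nabla f_k(x)\|^2\le\lambda .
\end{equation}
The second condition is written $E(\|\nabla f_k\|^2)\le\lambda$ in~\cite{SW}. Reading it as a bound for each $k$ separately gives a special case of~\eqref{eq:oracle}. Since there are finitely many samples, $\nabla f$ and all the $\nabla f_k$ are bounded in norm by
\[
  G=\sqrt{K\lambda}.
\]
These assumptions remain in force throughout the paper.

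The following lemma is all that we need about smoothing. Estimates of this kind are known~\cite{NS,SDW}, and Appendix~\ref{app:background} gives a direct proof.

\begin{lem}\label{lem:smooth}
Let $\sigma,\tau\ge0$ and $x\in\R^d$.
\begin{enumerate}[label=(\alph*)]\itemsep2pt
\item Both conditions in~\eqref{eq:oracle} hold with $f_{k,\sigma}$ and $f_\sigma$ in place of $f_k$ and $f$.
\item $f_\sigma$ is $L$-smooth, $f_\sigma\ge f^*$, and $\|\nabla f_\sigma(x)-\nabla f(x)\|\le L\sigma\sqrt{d/2}$.
\item $|f_\tau(x)-f_\sigma(x)|\le\frac{Ld}4|\tau^2-\sigma^2|$.
\end{enumerate}
\end{lem}

\section{Gaussian smoothing SGD (GSmoothSGD)}
\label{sec:sgd}

We begin with the method without momentum.

\begin{thm}\label{thm:sgd}
For every $\eta>0$ and $T\ge1$, the iterates of Algorithm~\ref{alg:sgd} satisfy
\begin{equation}\label{eq:sgd}
  \frac1T\sum_{t=0}^{T-1}E\|\nabla f(x_t)\|^2
  \le\min\Bigg\{\lambda,\;
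  \frac{2(f(x_0)-f^*)}{T\eta}+L\eta\lambda+\frac{L^2d}{2T}\sum_{t=1}^T\sigma_t^2\Bigg\}.
\end{equation}
In particular, with $\sigma_0=0$, there is an index $\nu<T$ for which
\begin{equation}\label{eq:sgd-old}
  E\|\nabla f(x_\nu)\|^2\le\frac{2(f(x_0)-f^*)}{T\eta}+2\lambda
  +\frac1{2T\eta^2}\sum_{t=1}^T\Big(d|\sigma_t^2-\sigma_{t-1}^2|+\sigma_t^2(6+d)^3\Big).
\end{equation}
\end{thm}

The proof, in Appendix~\ref{app:sgd}, measures progress by $f$ itself and treats smoothing as a bias in the gradient. Consecutive smoothing parameters are therefore never compared.

Inequality~\eqref{eq:sgd-old} is Theorem~3.1 of~\cite{SW}. Because of its term $2\lambda$, it already follows from the first entry of the minimum, which is Jensen's inequality and holds at any point. The second entry is the one that says something about the algorithm. In the range $\eta<1/L$ used in the proof in~\cite{SW}, each of its terms is at most the corresponding term of~\eqref{eq:sgd-old}, and its noise term tends to zero with $\eta$.

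\section{Gaussian smoothing Adam (GSmoothAdam)}
\label{sec:adam}

We now state the main theorem.

\begin{thm}\label{thm:adam}
In Algorithm~\ref{alg:adam}, let
\begin{equation}\label{eq:steps}
  \sum_{t=1}^\infty\eta_t=\infty,\qquad
  \sum_{t=1}^\infty\eta_t^2<\infty,\qquad
  \sum_{t=1}^\infty\eta_t(1-\theta_t)<\infty,
\end{equation}
and let $c_0\alpha_t\le\eta_t\le c_1\alpha_t$ for a non-increasing sequence $(\alpha_t)$ and constants $c_0,c_1>0$. If
\begin{equation}\label{eq:sigma}
  \sigma_t\to0\qquad\text{and}\qquad\sum_{t=1}^\infty|\sigma_{t+1}^2-\sigma_t^2|<\infty,
\end{equation}
then $\|\nabla f(x_t)\|^2\to0$ almost surely and $E\|\nabla f(x_t)\|^2\to0$.
\end{thm}

The idea is to account in advance for all the future motion that the current momentum will cause. With
\[
  w_t=\eta_t+\beta_{t+1}\eta_{t+1}+\beta_{t+1}\beta_{t+2}\eta_{t+2}+\cdots,
  \qquad
  z_t=x_t-\beta_{t+1}w_{t+1}\frac{m_t}{\sqrt{v_t+\epsilon}},
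\]
the point $z_t$ is where the method would come to rest if all later gradients were zero and $v_t$ were frozen. Up to a summable error, $z_t-z_{t-1}$ is a plain stochastic gradient step whose scaling is fixed before $k_t$ is drawn. The usual descent inequality then shows that $\sum_t\eta_t\|\nabla f_{\sigma_t}(x_{t-1})\|^2$ is finite. This sum controls the total variation of the cube of a truncated gradient norm, which must therefore converge. The complete proof is in Appendix~\ref{app:adam}.

Theorem~4.1 of~\cite{SW} has the same conclusion and the same conditions on $\eta_t$, $\beta_t$ and $\theta_t$. It assumes $\sigma_t\to0$ and $|\sigma_{t+1}^2-\sigma_t^2|\le\eta_t^2$, which implies~\eqref{eq:sigma}, so it is a special case of Theorem~\ref{thm:adam}. For $\eta_t=1/t$, that assumption forces $\sigma_t=O(t^{-1/2})$, while~\eqref{eq:sigma} lets $\sigma_t$ decrease to zero arbitrarily slowly.

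The condition $\epsilon>0$ cannot be removed, even when no division by zero occurs.

\begin{prop}\label{prop:eps}
With $\epsilon=0$, there is an instance that meets all other hypotheses of Theorem~\ref{thm:adam}, has $d=K=1$, $\sigma_t=0$ and $v_t>0$ for all $t\ge1$, and satisfies $|f'(x_t)|=1$ for every even $t$.
\end{prop}

The example is in Appendix~\ref{app:eps}. It plays no part in the proof of the theorem.

\begin{rem}
The proofs use only two properties of $U$, namely $EU=0$ and $E\|U\|^2=d/2$. Thus Lemma~\ref{lem:smooth}, inequality~\eqref{eq:sgd} and Theorem~\ref{thm:adam} hold for any centered smoothing distribution with finite second moment, with $d/2$ replaced by $E\|U\|^2$.
\end{rem}

\section{Conclusions}

After a shift of the iterate, GSmoothAdam is SGD with a bounded positive scaling and three summable errors. These errors come from the curvature of the loss, the drift of Adam's scaling, and the drift of the smoothing parameter. They correspond to the three summability conditions in Theorem~\ref{thm:adam}. Like the two theorems that they recover, our results concern stationarity only. The results of~\cite{SW} on basins of attraction, smoothed networks and variance reduction are separate, and we have not revisited them.

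\appendix

\section{Proofs of Background Results}
\label{app:background}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The functions $f$ and $f_k$ are differentiable and $G$-Lipschitz. By dominated convergence we may differentiate their smoothings under the expectation, in $x$ or in $\sigma$. Thus $\nabla f_{k,\sigma}(x)=E\nabla f_k(x+\sigma U)$, and likewise for $f$. Part~(a) follows by linearity and Jensen's inequality.

Averaging translates preserves the lower bound of $f$ and the Lipschitz constant of $\nabla f$. Moreover $\|\nabla f_\sigma(x)-\nabla f(x)\|\le L\sigma E\|U\|\le L\sigma\sqrt{d/2}$. This proves~(b).

Since $EU=0$, for $s\ge0$ we have
\[
  |\partial_sf_s(x)|=\big|E\langle\nabla f(x+sU)-\nabla f(x),U\rangle\big|\le Ls\,E\|U\|^2=\frac{Lds}2 .
\]
Integrating in $s$ between $\sigma$ and $\tau$ gives~(c).
\end{proof}

\section{Proof of GSmoothSGD Convergence}
\label{app:sgd}

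Here and in Appendix~\ref{app:adam}, each iterate takes finitely many values, so all expectations at a fixed time are finite.

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
By~\eqref{eq:oracle} and Jensen's inequality, $\|\nabla f(x)\|^2\le\lambda$ for every $x$. This gives the first bound in~\eqref{eq:sgd}, and hence~\eqref{eq:sgd-old}.

For the second bound, apply~\eqref{eq:taylor} and average over $k_t$ using Lemma~\ref{lem:smooth}(a). Then use $2\langle a,b\rangle\ge\|a\|^2-\|a-b\|^2$ and Lemma~\ref{lem:smooth}(b):
\begin{align*}
  Ef(x_t)-Ef(x_{t-1})
  &\le-\eta\,E\langle\nabla f(x_{t-1}),\nabla f_{\sigma_t}(x_{t-1})\rangle+\frac{L\eta^2\lambda}2\\
  &\le-\frac\eta2E\|\nabla f(x_{t-1})\|^2+\frac{\eta L^2d\,\sigma_t^2}4+\frac{L\eta^2\lambda}2 .
\end{align*}
Sum over $1\le t\le T$, use $f(x_T)\ge f^*$, and divide by $T\eta/2$.
\end{proof}

\section{Proof of Convergence of GSmoothAdam}
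\label{app:adam}

\begin{proof}[Proof of Theorem~\ref{thm:adam}]
Constants in $O(\cdot)$ are deterministic and independent of $t$. Put
\[
  \bar g_t=\nabla f_{\sigma_t}(x_{t-1}),\qquad H_t=\operatorname{diag}(v_t+\epsilon)^{-1/2},
\]
so that $x_t=x_{t-1}-\eta_tH_tm_t$. By Lemma~\ref{lem:smooth}(a), $\|g_t\|\le G$ and $\|\bar g_t\|\le G$. The updates of $m_t$ and $v_t$ are convex combinations, so $\|m_t\|\le G$ and $v_t\in[0,G^2]^d$. Also $v_t-v_{t-1}=(1-\theta_t)(g_t^2-v_{t-1})$, and $s\mapsto(s+\epsilon)^{-1/2}$ is Lipschitz on $[0,G^2]$. With $h=(G^2+\epsilon)^{-1/2}$, we obtain
\begin{equation}\label{eq:H}
  hI\preceq H_t\preceq\epsilon^{-1/2}I,\qquad\|H_t-H_{t-1}\|=O(1-\theta_t).
\end{equation}

\medskip\noindent\emph{Step 1: Remove the momentum.}
Let $w_t=\sum_{s\ge t}\eta_s\prod_{j=t+1}^s\beta_j$, where the empty product is~$1$. For $s\ge t$ we have $\eta_s\le(c_1/c_0)\eta_t$, so comparison with a geometric series gives $\eta_t\le w_t=O(\eta_t)$. Define
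\[
  z_t=x_t-\beta_{t+1}w_{t+1}H_tm_t\qquad(t\ge0).
\]
Since $w_t=\eta_t+\beta_{t+1}w_{t+1}$, for $t\ge1$ we can write
\begin{equation}\label{eq:two}
  z_{t-1}=x_{t-1}-w_tH_{t-1}\beta_tm_{t-1},\qquad z_t=x_{t-1}-w_tH_tm_t .
\end{equation}
Subtract, and substitute $\beta_tm_{t-1}=m_t-(1-\beta_t)g_t$:
\begin{equation}\label{eq:key}
  z_t-z_{t-1}=-(1-\beta_t)w_tH_{t-1}g_t-w_t(H_t-H_{t-1})m_t .
\end{equation}

\medskip\noindent\emph{Step 2: Telescope.}
By~\eqref{eq:two}, both $z_{t-1}$ and $z_t$ lie within $O(\eta_t)$ of $x_{t-1}$. Expand the $L$-smooth function $f_{\sigma_t}$ about $x_{t-1}$ as in~\eqref{eq:taylor}, and then use~\eqref{eq:key} and~\eqref{eq:H}:
\begin{align*}
  f_{\sigma_t}(z_t)-f_{\sigma_t}(z_{t-1})
  &=\langle\bar g_t,z_t-z_{t-1}\rangle+O(\eta_t^2)\\
  &=-(1-\beta_t)w_t\langle\bar g_t,H_{t-1}g_t\rangle+O\big(\eta_t^2+\eta_t(1-\theta_t)\big).
\end{align*}
Given $k_1,\dots,k_{t-1}$, both $\bar g_t$ and $H_{t-1}$ are fixed, and $g_t$ has mean $\bar g_t$ by Lemma~\ref{lem:smooth}(a). Hence $E\langle\bar g_t,H_{t-1}g_t\rangle\ge hE\|\bar g_t\|^2$. The factor $(1-\beta_t)w_t$ is deterministic and at least $(1-\beta)\eta_t$. Take expectations, and replace $f_{\sigma_t}(z_t)$ by $f_{\sigma_{t+1}}(z_t)$ using Lemma~\ref{lem:smooth}(c):
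\[
  (1-\beta)h\,\eta_tE\|\bar g_t\|^2
  \le Ef_{\sigma_t}(z_{t-1})-Ef_{\sigma_{t+1}}(z_t)
  +O\big(\eta_t^2+\eta_t(1-\theta_t)+|\sigma_{t+1}^2-\sigma_t^2|\big).
\]
The differences telescope, every $f_\sigma$ is at least $f^*$, and the errors are summable by~\eqref{eq:steps} and~\eqref{eq:sigma}. Therefore $\sum_t\eta_t\|\bar g_t\|^2$ has finite expectation, and so it is finite almost surely.

\medskip\noindent\emph{Step 3: Take cubes.}
Fix an outcome for which this sum is finite. For $\delta>0$, let
\[
  a_t=\max\{\|\nabla f(x_{t-1})\|-\delta,\,0\}.
\]
Since $\sigma_t\to0$, Lemma~\ref{lem:smooth}(b) gives $a_t\le\|\bar g_t\|$ for large $t$, so $\sum_t\eta_ta_t^2<\infty$. Also $|a_{t+1}-a_t|\le L\|x_t-x_{t-1}\|=O(\eta_t)$. By the mean value theorem,
\[
  |a_{t+1}^3-a_t^3|\le3|a_{t+1}-a_t|\big(a_t+|a_{t+1}-a_t|\big)^2=O(\eta_ta_t^2+\eta_t^3).
\]
The right side is summable, so $a_t^3$ converges, and hence so does $a_t$. The limit is $0$, because $\sum_t\eta_ta_t^2<\infty$ while $\sum_t\eta_t=\infty$. Thus $\limsup_t\|\nabla f(x_t)\|\le\delta$ for every $\delta>0$, which proves almost sure convergence. Since $\|\nabla f\|\le G$, bounded convergence gives $E\|\nabla f(x_t)\|^2\to0$.
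\end{proof}

\section{Details Regarding the Case \texorpdfstring{$\epsilon=0$}{epsilon = 0}}
\label{app:eps}

When $\epsilon=0$, the denominator $\sqrt{v_t}$ can shrink as fast as the step size. We use this to make the iterates cycle.

\begin{proof}[Proof of Proposition~\ref{prop:eps}]
Define $f=f_1$ by $f(0)=0$ and
\[
  f'(x)=\operatorname{sgn}(x)\min\{1,\max\{|x|-1,0\}\}.
\]
The assumptions of Section~\ref{sec:background} hold with $L=\lambda=1$ and $f^*=\min f=0$. Let $x_0=3$, $\sigma_t=0$ and $r_0=0$. For $t\ge1$, set $\eta_t=4\sqrt{r_t}$, where
\[
  (r_t,\beta_t,\theta_t)=
  \begin{cases}
    \big((t+1)^{-2},\;0,\;(1-r_t)/(1-r_{t-1})\big), & t\text{ odd},\\[2pt]
    \big((t+3)^{-2},\;\tfrac12,\;r_t/r_{t-1}\big), & t\text{ even}.
  \end{cases}
\]
For odd $t$ we have $r_{t-1}<r_t<1$, so $0<1-\theta_t\le r_t$. For even $t$ we have $\theta_t=t^2/(t+3)^2$. Thus $\theta_t\in(0,1)$, $1-\theta_t=O(1/t)$ and $1/t\le\eta_t\le4/t$, and all the conditions on the step sizes hold.

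We claim that $v_t=r_t$ and that, starting from $t=1$, the triple $(g_t,m_t,x_t)$ repeats the cycle
\[
  (1,1,-1),\qquad(0,\tfrac12,-3),\qquad(-1,-1,1),\qquad(0,-\tfrac12,3).
\]
Suppose that this holds before time $t$. Then $g_t=f'(x_{t-1})$ has the listed value, so $g_t^2$ is $1$ for odd $t$ and $0$ for even $t$. In both cases the choice of $\theta_t$ gives $v_t=r_t$. The update therefore reads $x_t=x_{t-1}-4m_t$, with $m_t=g_t$ for odd $t$ and $m_t=m_{t-1}/2$ for even $t$. These are the listed values, and the claim follows by induction. For even $t$ we get $x_t=\pm3$, and so $|f'(x_t)|=1$.
\end{proof}

\end{document}
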